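\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}[theorem]{Property}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\nl}{null}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cat}{Cat}
\newcommand{\F}{\mathcal{F}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\qb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}

\title{The Set of All LU Factorizations of a Rank Deficient Matrix:\\ Components, Dimension, and Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We describe the set of all factorizations $A=LU$ of an $n\times n$ matrix, without permutations and with both triangular factors allowed to be singular. Over any field, we partition this set by the rank profiles of $L$ and $U$, decide which parts are nonempty, and parametrize each part. Over a finite field this counts the factorizations. Now suppose that $A$ has an LU factorization. Over an algebraically closed field, we find all irreducible components of the set and a closed formula for its dimension. The number of components is at most the Catalan number $\Cat_{n+1}$, with equality only for $A=0$. Over $\mathbb R$ or $\mathbb C$, the set has the homotopy type of an explicit manifold of orthonormal frames. It is connected over $\mathbb C$. Over $\mathbb R$ it has $2^e$ connected components, where $e$ is the number of indices at which the nullity inequality governing existence is an equality. Finally, we express the number of factorizations of the zero matrix over a finite field as a single sum over pentagonal numbers.
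\end{abstract}

\noindent\textbf{Keywords:} LU factorization, Singular matrices, Rank profile, Irreducible components, Stiefel manifold, Catalan numbers

\bigskip

A non-singular matrix has essentially at most one LU factorization. If $A=LU$, with $L$ lower triangular and $U$ upper triangular, then every other factorization is $(LD)(D^{-1}U)$ for an invertible diagonal matrix $D$.

For singular matrices, the question of existence is settled. Okunev and Johnson~\cite{OJ} gave a rank criterion. Darve~\cite{Darve} reproved it constructively in the following form: $A$ has an LU factorization if and only if
\begin{equation}\label{eq:slack}
d_k:=\nl(A[:,1:k])+\nl(A[1:k,:]^T)-\nl(A[1:k,1:k])\ \ge\ 0,\qquad k=1,\dots,n.
\end{equation}
Okunev~\cite{Okunev} restated the criterion using the rank profile matrix, and Putcha~\cite{Putcha} studied existence in reductive monoids. Uniqueness, however, is lost. Darve displays a $3\times3$ matrix with two factorizations that are not related by a diagonal scaling.

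This paper asks what the whole set
\[
\F(A)=\{(L,U):\ L\text{ lower triangular},\ U\text{ upper triangular},\ LU=A\}
\]
looks like. How many parameters does it have? How many different families does it contain? Can one factorization be deformed into another?

The closest earlier work is that of Dopico, Johnson, and Molera~\cite{DJM}, who parametrized the factorizations in which $L$ is non-singular. We will see that these are dense in a single irreducible component, when they exist at all, and that this component need not be the largest. For products of matrices with no triangular constraint, the analogous sets are studied in~\cite{TKB,SB,LR}. The analysis in~\cite{LR} rests on changes of basis between consecutive factors. In our setting only diagonal changes of basis preserve both triangular shapes, so we use a different argument. For the symmetric equation $U^TU=A$ over finite fields, see~\cite{WZ}.

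\begin{table}[htbp]
\centering
\begin{tabular}{ll}
\toprule
$K$, $[k]$ & The base field; the set $\{1,\dots,k\}$\\
$\nl(M)$ & Dimension of the right null space of $M$\\
$r$, $z$ & $r=\rk(A)$ and $z=n-r$\\
$r_k$, $c_k$, $\rho_k$ & Ranks of $A[1:k,:]$, $A[:,1:k]$, and $A[1:k,1:k]$\\
$V_k$ & Span of the first $k$ standard basis vectors $e_1,\dots,e_k$ of $K^n$\\
$x\cdot y$ & The bilinear form $\sum_i x_iy_i$\\
$\ell_i$, $u_j$ & Row $i$ of $L$ and column $j$ of $U$, so that $\ell_i\in V_i$ and $u_j\in V_j$\\
$\Cat_m$ & The Catalan number $\frac1{m+1}\binom{2m}{m}$\\
\bottomrule
\end{tabular}
\caption{Notation. Throughout, $A$ is $n\times n$ with $n\ge1$.}
\end{table}

\paragraph{What the slack measures.} The existence theorem uses only the signs of the integers $d_k$. We will show that their values determine the homotopy type of $\F(A)$. In particular, each equality $d_k=0$ gives a sign that no continuous deformation of a real factorization can change, and these signs are the only obstructions to such a deformation.

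\medskip
Our contributions are as follows. In the second, third, and fourth items, $A$ is assumed to have an LU factorization.
\begin{itemize}
\item Parametrization: over any field, we determine which rank profiles of $L$ and $U$ occur together, and we construct every factorization with given profiles. This gives an exact count over $\mathbb F_q$ (Theorem~\ref{thm:main}).
\item Components: over an algebraically closed field, we list all irreducible components of $\F(A)$ (Theorem~\ref{thm:components}).
\item Dimension: let $v_1\le\dots\le v_{2z}$ be the numbers $r-r_i$ and $r-c_j$, where $i$ and $j$ run over the rows and columns of $A$ that depend linearly on the preceding ones. Over an algebraically closed field (Theorem~\ref{thm:dimension}),
\[
\dim\F(A)=r+\sum_{p=1}^{2z}\max(v_p,\ z+1-p).
\]
\item Topology: over $\mathbb R$ and $\mathbb C$, we determine the homotopy type of $\F(A)$ (Theorem~\ref{thm:topology}).
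\item The zero matrix: over an algebraically closed field it has $\Cat_{n+1}$ components, more than any other matrix. Over $\mathbb F_q$ we count its factorizations in closed form (Theorems~\ref{thm:catalan} and~\ref{thm:pentagonal}).
\end{itemize}

\paragraph{Organization of paper.} Section~\ref{sec:classical} recalls the rank profile matrix. Section~\ref{sec:main} gives the parametrization, and Section~\ref{sec:components} derives the components and the dimension. Section~\ref{sec:topology} treats real and complex matrices, and Section~\ref{sec:zero} treats the zero matrix. A $q$-series computation is deferred to the Appendix.

\section{Classical results}\label{sec:classical}

\begin{definition}
The \emph{row rank profile} of a matrix is the set of indices $i$ such that row $i$ is not in the span of the preceding rows. The \emph{column rank profile} is defined in the same way. We denote the profiles of $A$ by $I_A$ and $J_A$.
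\end{definition}

\begin{theorem}[Rank profile matrix; see \cite{DPS} and {\cite[Lemma 1]{Okunev}}]\label{thm:profile}
There is a unique partial permutation matrix $\Pi=(\pi_{ij})$ such that $\rk(\Pi[1:i,1:j])=\rk(A[1:i,1:j])$ for all $i,j$. Moreover, $A=B\Pi C$ for an invertible lower triangular $B$ and an invertible upper triangular $C$.
\end{theorem}

We call the positions of the $r$ ones of $\Pi$ the \emph{pivots}. They occupy the rows $I_A$ and the columns $J_A$. The \emph{time} of the pivot $(i,j)$ is $\min(i,j)$, and we list the times as $t_1\le\dots\le t_r$. By the rank-nullity theorem and inclusion--exclusion,
\begin{equation}\label{eq:times}
d_k=k-(r_k+c_k-\rho_k)=k-\#\{s:\ t_s\le k\}.
\end{equation}

\begin{theorem}[Existence; \cite{OJ,Darve,Okunev}]\label{thm:existence}
$A$ has an LU factorization if and only if $d_k\ge0$ for all $k$, or equivalently $t_s\ge s$ for all $s$.
\end{theorem}

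The invertible linear map $(L,U)\mapsto(BL,UC)$ sends $\F(\Pi)$ onto $\F(A)$. It preserves the row rank profile of $L$, because $(BL)[1:k,:]=B[1:k,1:k]\,L[1:k,:]$. Likewise it preserves the column rank profile of $U$. \emph{We may therefore assume $A=\Pi$ in the proofs below.}

\section{General description of the set of LU factorizations}\label{sec:main}

We start with two examples:
\[
A_1=\begin{pmatrix}0&0&0\\0&0&1\\0&1&0\end{pmatrix},\qquad
A_2=\begin{pmatrix}0&0&0\\0&1&0\\0&0&1\end{pmatrix}.
\]
The matrix $A_1$ is the example of~\cite[Section 2]{Darve}. In any factorization of $A_1$, the product $L[2:3,1:2]\,U[1:2,2:3]$ has the form $\left(\begin{smallmatrix}0&1\\1&*\end{smallmatrix}\right)$. Hence $\det L[2:3,1:2]$ never vanishes on $\F(A_1)$. It equals $1$ and $-1$ on the two factorizations given in~\cite{Darve}, so no real path joins them.

The factorizations of $A_2$ fall into three families. If $l_{11}\ne0$, the first row of $U$ vanishes, $l_{21}$ and $l_{31}$ are free, and the trailing blocks factor the $2\times2$ identity. This family has five parameters, and so does the family with $u_{11}\neq0$. If $l_{11}=u_{11}=0$, ten unknowns are subject to four equations. This third family has six parameters, and neither factor in it is invertible.

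The three families are distinguished by their rank profiles. For $I,J\subseteq[n]$, we therefore define the \emph{stratum}
\[
\F_{I,J}=\{(L,U)\in\F(A):\ L\text{ has row rank profile }I,\ U\text{ has column rank profile }J\}.
\]
It is defined by rank conditions, so it is locally closed in the Zariski topology.

\begin{property}[Admissible pair]\label{prop:admissible}
$I\supseteq I_A$, $J\supseteq J_A$, and
\[
|I\cap[k]|+|J\cap[k]|\le k+\rho_k,\qquad k=1,\dots,n.
\]
\end{property}

Write $I'=I\setminus I_A$ and $J'=J\setminus J_A$. The inequality then says $|I'\cap[k]|+|J'\cap[k]|\le d_k$. Informally, the slack in~\eqref{eq:slack} can be spent on making extra rows of $L$, or extra columns of $U$, independent.

For $I\supseteq I_A$ and $J\supseteq J_A$, let $\tau_1\le\dots\le\tau_m$ list the times of the pivots, the elements of $I'$, and the elements of $J'$, with repetitions. By~\eqref{eq:times}, the pair is admissible if and only if $\tau_s\ge s$ for all $s$. We also set
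\begin{align}
h=h(I,J)&=n+r-|I|-|J|=z-|I'|-|J'|,\notag\\
D(I,J)&=r+\binom{z+1}{2}-\binom{h+1}{2}+\sum_{i\notin I}(r-r_i)+\sum_{j\notin J}(r-c_j).\label{eq:D}
\end{align}
For an admissible pair, the case $k=n$ gives $h\ge0$.

\begin{theorem}\label{thm:main}
Let $A$ be a square matrix over any field $K$. The stratum $\F_{I,J}$ is nonempty if and only if $(I,J)$ is admissible. In that case:
\begin{enumerate}
\item If $K$ is algebraically closed, $\F_{I,J}$ is smooth and irreducible of dimension $D(I,J)$.
\item If $K=\mathbb F_q$, then
\[
|\F_{I,J}|=q^{D(I,J)}\prod_{s=1}^m\bigl(1-q^{-(\tau_s-s+1)}\bigr).
\]
\end{enumerate}
\end{theorem}

The strategy is to remove the dependent rows and columns first, and then to choose the remaining ones one at a time. Each choice is a linear problem whose size does not depend on the earlier choices. Counting by bordering in this way is familiar from Kirillov's recurrence for square-zero triangular matrices~\cite{Kirillov}.

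\subsection{Dependent rows and columns}

Let $\Phi_{I,J}$ be the set of pairs of linearly independent families $(\ell_i)_{i\in I}$ and $(u_j)_{j\in J}$ such that
\[
\ell_i\in V_i,\qquad u_j\in V_j,\qquad \ell_i\cdot u_j=\pi_{ij}\qquad(i\in I,\ j\in J).
\]

\begin{lemma}\label{lem:dependent}
Let $A=\Pi$.
\begin{enumerate}
\item If $(L,U)\in\F(A)$ and $\sum_i\lambda_i\ell_i$ is orthogonal to every column of $U$, then $\lambda_i=0$ for all $i\in I_A$.
\item $\F_{I,J}$ is empty unless $I\supseteq I_A$ and $J\supseteq J_A$. If these inclusions hold, then $\F_{I,J}\cong\Phi_{I,J}\times K^f$, where
\[
f=\sum_{k\notin I}\bigl(|I\cap[k]|-r_k\bigr)+\sum_{k\notin J}\bigl(|J\cap[k]|-c_k\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If $(i,j)$ is a pivot, then $\ell_i\cdot u_j=1$ and all other rows of $L$ are orthogonal to $u_j$. This proves part~1. It also shows that $\ell_i$ is not a combination of other rows, so $I\supseteq I_A$. By symmetry, $J\supseteq J_A$.

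Let $k\notin I$. The row $\ell_k$ is a unique combination of the rows $\ell_i$ with $i\in I$ and $i<k$. It is orthogonal to every column of $U$, because row $k$ of $\Pi$ is zero. By part~1, only the $|I\cap[k]|-r_k$ rows with $i\in I'$ can appear. Their coefficients are regular functions on $\F_{I,J}$ by Cramer's rule. The same holds for the columns.

Conversely, take a point of $\Phi_{I,J}$ and any values of these $f$ coefficients. The resulting $L$ and $U$ are triangular with profiles $I$ and $J$. The rows indexed by $I'$ are orthogonal to all columns of $U$, and the columns indexed by $J'$ are orthogonal to all rows of $L$. Hence $LU=\Pi$.
\end{proof}

\subsection{Independent rows and columns}

Assume $I\supseteq I_A$ and $J\supseteq J_A$. We call the rows in $I$ and the columns in $J$ \emph{lines}, and we order them as they occur in the list
\[
\text{row }1,\ \text{column }1,\ \text{row }2,\ \text{column }2,\ \dots
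\]
A line is \emph{closing} if it contains a pivot whose other line comes earlier. Otherwise it is \emph{opening}. Each pivot has one opening line, whose index is its time, and one closing line. Thus the $s$-th opening line has index $\tau_s$.

Let $\Phi^{(p)}$ be the set of choices of vectors for the first $p$ lines that satisfy those conditions of $\Phi_{I,J}$ which involve only these lines. So $\Phi^{(0)}$ is a point, and the last of these sets is $\Phi_{I,J}$.

\begin{lemma}\label{lem:tower}
Suppose that the $p$-th line has index $k$ and is preceded by $\beta$ lines of the other kind. Every fiber of the map $\Phi^{(p)}\to\Phi^{(p-1)}$ has the following form.
\begin{enumerate}
\item If the line is closing, the fiber is an affine space of dimension $k-\beta$.
\item If it is the $s$-th opening line, the fiber is a vector space of dimension $k-\beta$ with a subspace of codimension $k-s+1$ removed.
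\end{enumerate}
Accordingly, $\Phi^{(p)}$ is an affine bundle over $\Phi^{(p-1)}$, or the complement of a subbundle in a vector bundle.
\end{lemma}

\begin{proof}
Suppose that the line is a row; the argument for a column is the same. Let $X$ be the span of the $\alpha$ earlier rows and $Y$ the span of the $\beta$ earlier columns. Both lie in $V_k$, on which the bilinear form is nondegenerate. The equations $\ell_k\cdot u_j=\pi_{kj}$ for the earlier columns are therefore independent. They define an affine subspace of $V_k$ of dimension $k-\beta$. It remains to impose $\ell_k\notin X$.

Case 1: the row is closing. Then $\ell_k\cdot u_j=1$ for an earlier column $j$, while $X$ is orthogonal to $u_j$. So $\ell_k\notin X$ holds automatically.

Case 2: the row is opening. The equations are homogeneous, and their solution space is the orthogonal space $Y^\perp$ of $Y$ in $V_k$. We must remove $X\cap Y^\perp$. Let $\gamma$ be the number of earlier closing lines. The pairing between $X$ and $Y$ is given by a submatrix of $\Pi$ with $\gamma$ ones, so $\dim(X\cap Y^\perp)=\alpha-\gamma$. Since $\alpha+\beta-\gamma=s-1$, the codimension in $Y^\perp$ is $k-s+1$.

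All these spaces are defined by linear systems of constant rank on $\Phi^{(p-1)}$. This gives the last statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Over any field, the complement of a subspace is nonempty exactly when the codimension is positive. By Lemmas~\ref{lem:dependent} and~\ref{lem:tower}, $\F_{I,J}$ is therefore nonempty if and only if $I\supseteq I_A$, $J\supseteq J_A$, and $\tau_s\ge s$ for all $s$. This is admissibility.

A nonempty open subset of an affine bundle over a smooth irreducible variety is smooth and irreducible. This gives part~1, with dimension $f+\sum(k-\beta)$, where the sum runs over all lines. Multiplying the sizes of the fibers gives part~2 with the same exponent.

It remains to identify this number. Each pair consisting of a row and a column is counted once in $\sum\beta$, so
\[
\sum(k-\beta)=\sum_{i\in I}i+\sum_{j\in J}j-|I||J|.
\]
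Next, $\sum_{k=1}^n|I\cap[k]|=\sum_{i\in I}(n+1-i)$ and $\sum_{k\in I}|I\cap[k]|=\binom{|I|+1}2$. Hence
\[
\sum_{i\in I}i+\sum_{k\notin I}|I\cap[k]|=n|I|-\binom{|I|}{2},
\]
and similarly for $J$. With $M=|I|+|J|$, we obtain
\[
f+\sum(k-\beta)=nM-\binom M2-\sum_{i\notin I}r_i-\sum_{j\notin J}c_j .
\]
Put $\sigma=|I'|+|J'|=z-h$, so that $M=2r+\sigma$. The last two sums have $2z-\sigma$ terms in total, and
\[
nM-\binom M2-r(2z-\sigma)=r+z\sigma-\binom\sigma2=r+\binom{z+1}2-\binom{h+1}2 .
\]
This gives~\eqref{eq:D}.
\end{proof}

The proof is constructive: the choices in Lemmas~\ref{lem:dependent} and~\ref{lem:tower} produce each factorization exactly once. It also recovers Theorem~\ref{thm:existence}, since an admissible pair exists if and only if $(I_A,J_A)$ is admissible.

\section{Irreducible components and dimension}\label{sec:components}

In this section, $K$ is algebraically closed and $A$ has an LU factorization. Some strata are limits of others, so we must decide which strata give components.

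\begin{property}[Saturated pair]\label{prop:saturated}
The pair $(I,J)$ is admissible, and
\[
h(I,J)\le r-r_i\quad\text{for all }i\notin I,\qquad h(I,J)\le r-c_j\quad\text{for all }j\notin J .
\]
\end{property}

\begin{theorem}\label{thm:components}
The irreducible components of $\F(A)$ are the Zariski closures of the strata $\F_{I,J}$ for which $(I,J)$ is saturated. Distinct saturated pairs give distinct components, of dimension $D(I,J)$.
\end{theorem}

By Theorem~\ref{thm:main}, $\F(A)$ is a finite disjoint union of irreducible strata, each open in its closure. Distinct strata thus have distinct closures. The components are the closures of those strata that do not lie in the closure of another stratum. We show that saturation is necessary and sufficient for this.

\subsection{Necessary condition}

Suppose that $(I,J)$ is admissible but not saturated. By symmetry, we may assume that $r-r_i<h$ for some $i\notin I$. Since $r_i$ is nondecreasing in $i$, we may take $i$ to be the largest index outside $I$.

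Let $(L,U)$ be any point of $\F_{I,J}$. Consider
\[
W=\{x\in V_i:\ x\cdot u_j=0\text{ for all }j\},\qquad \dim W\ge i-|J| .
\]
By part~1 of Lemma~\ref{lem:dependent}, the intersection of $W$ with the span of $\ell_1,\dots,\ell_{i-1}$ is spanned by the rows indexed by $I'\cap[i]$. Every index after $i$ lies in $I$, so this intersection has dimension at most $|I|-(n-i)-r_i$. We have
\[
(i-|J|)-\bigl(|I|-(n-i)-r_i\bigr)=h-(r-r_i)>0 .
\]
So some $x\in W$ lies outside the span of $\ell_1,\dots,\ell_{i-1}$.

For every $\varepsilon\in K$, the pair $(L+\varepsilon e_ix^T,\,U)$ is an LU factorization of $A$. For $\varepsilon\ne0$, the index $i$ belongs to its row rank profile, so it lies outside $\F_{I,J}$. Thus every point of $\F_{I,J}$ is in the closure of the union of the other strata. Being irreducible, $\F_{I,J}$ lies in the closure of one of them.

\subsection{Sufficient condition}

Suppose that $(I,J)$ is saturated and that $\F_{I,J}$ lies in the closure of a different stratum $\F_{I^*,J^*}$. The boundary of an irreducible locally closed set has smaller dimension than the set, so $D(I,J)<D(I^*,J^*)$. We will prove the opposite inequality.

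Ranks cannot increase in a limit, so $|I\cap[k]|\le|I^*\cap[k]|$ for all $k$. Hence $a=|I^*|-|I|\ge0$. Moreover, for each $p\le n-|I^*|$, the $p$-th smallest index outside $I^*$ is at least the $p$-th smallest index outside $I$. The function $i\mapsto r-r_i$ is nonincreasing. By saturation, it is at least $h$ on the $a$ remaining indices outside $I$. Therefore
\[
\sum_{i\notin I^*}(r-r_i)\le\sum_{i\notin I}(r-r_i)-ah .
\]
The same inequality holds for the columns, with $b=|J^*|-|J|\ge0$ in place of $a$. Since $h(I^*,J^*)=h-a-b$, formula~\eqref{eq:D} gives
\[
D(I^*,J^*)-D(I,J)\le\sum_{p=0}^{a+b-1}(h-p)-(a+b)h\le0 .
\]
This contradiction completes the proof of Theorem~\ref{thm:components}. \qed

\subsection{Dimension}

Let $v_1\le\dots\le v_{2z}$ list the numbers $r-r_i$ for $i\notin I_A$ and $r-c_j$ for $j\notin J_A$.

\begin{theorem}\label{thm:dimension}
If $K$ is algebraically closed and $A$ has an LU factorization, then
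\[
\dim\F(A)=r+\sum_{p=1}^{2z}\max(v_p,\ z+1-p).
\]
\end{theorem}

\begin{proof}
Let $(I,J)$ be admissible, and put $\sigma=|I'|+|J'|$. The two sums in~\eqref{eq:D} omit $\sigma$ of the numbers $v_p$, so
\begin{equation}\label{eq:upper}
D(I,J)\le r+\sum_{p\le\sigma}(z+1-p)+\sum_{p>\sigma}v_p .
\end{equation}
This proves the upper bound.

For the lower bound, we first prove the following claim. If $(I,J)$ is admissible, $i$ is the largest index outside $I$, and $r-r_i<h$, then $(I\cup\{i\},J)$ is admissible. Only the inequalities with $k\ge i$ change. For such $k$ we have $k-|I\cap[k]|=n-|I|$. Also, each pivot in the first $k$ rows lies either in the first $k$ columns or in a column of $J\setminus[k]$, so $\rho_k+|J\setminus[k]|\ge r_k$. Hence
\begin{align*}
k+\rho_k-|I\cap[k]|-|J\cap[k]|&=n-|I|-|J|+\rho_k+|J\setminus[k]|\\
&\ge h-(r-r_k)\ \ge\ h-(r-r_i)\ \ge\ 1 .
\end{align*}
This proves the claim. The same claim holds for columns.

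Order the rows outside $I_A$ and the columns outside $J_A$ according to the list $v_1,v_2,\dots$. We can break ties so that the rows appear in decreasing order of index, and so do the columns. The indices $p$ with $v_p<z+1-p$ form an initial segment $1,\dots,\sigma$. Start from $(I_A,J_A)$ and add the first $\sigma$ rows and columns of the list, one at a time. Just before step $p$ we have $h=z+1-p>v_p$, so the claim shows that the pair stays admissible. The final pair attains equality in~\eqref{eq:upper}, and its dimension is the stated number.
\end{proof}

We now locate the factorizations studied in earlier work.

\begin{corollary}\label{cor:special}
Let $K$ be algebraically closed, and let $A$ have an LU factorization.
\begin{enumerate}
\item $\dim\F(A)\ge n$, with equality if and only if the leading principal minors of orders $1,\dots,n-1$ are nonzero.
\item Factorizations with $L$ non-singular exist if and only if $c_k=\rho_k$ for all $k$. They then form one stratum, whose closure is a component.
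\item The factorizations with $\rk(L)=\rk(U)=r$ form the stratum $\F_{I_A,J_A}$. If $A$ is singular, its closure is a component if and only if $z\le v_1$. This fails whenever $r<n/2$.
\end{enumerate}
\end{corollary}

\begin{proof}
1. Theorem~\ref{thm:dimension} gives $\dim\F(A)\ge r+\binom{z+1}2\ge n$. Equality holds exactly when $z=0$, or when $z=1$ and $v_1=v_2=0$. The second case means $I_A=J_A=[n-1]$, that is, $A$ is singular and $A[1:n-1,1:n-1]$ is not. Leading blocks of $A$ inherit an LU factorization, and a non-singular matrix with an LU factorization has nonzero leading principal minors. So these two cases together are equivalent to the stated condition.

2. The pair $([n],J)$ is admissible if and only if $J\supseteq J_A$ and $|J\cap[k]|\le\rho_k$ for all $k$. Since $|J\cap[k]|\ge c_k\ge\rho_k$, this means that $J=J_A$ and $c_k=\rho_k$ for all $k$. Then $h=0$, so the pair is saturated.

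3. The first statement follows from $I\supseteq I_A$ and $J\supseteq J_A$. For the rest, note that $h(I_A,J_A)=z$ and $v_1\le r$.
\end{proof}

The existence condition in part~2 is that of~\cite[Section 3]{Darve}, and the stratum is the one parametrized in~\cite{DJM}. The stratum in part~3 contains the rank-revealing factorizations of~\cite{Darve}, padded with zeros. For $A=\diag(0,1,\dots,1)$ with $n\ge2$, there are three components, of dimensions $3n-3$, $2n-1$, and $2n-1$. The two of dimension $2n-1$ are those that contain factorizations with an invertible factor.

\section{Real and complex factorizations}\label{sec:topology}

We now take $K=\mathbb R$ or $\mathbb C$, with the Euclidean topology and the usual inner product. Define
\[
\St(A)=\{(x_1,\dots,x_r)\text{ orthonormal}:\ x_s\in V_{t_s}\text{ for all }s\}.
\]
When all the $t_s$ are equal, this is a Stiefel manifold. By~\eqref{eq:times}, it depends only on $d_1,\dots,d_n$.

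\begin{theorem}\label{thm:topology}
Let $A$ be a real or complex matrix that has an LU factorization. Then $\F(A)$ is homotopy equivalent to $\St(A)$. In particular:
\begin{enumerate}
\item Over $\mathbb R$, $\F(A)$ has exactly $2^e$ connected components, where $e=\#\{k\in[n]:\ d_k=0\}$.
\item Over $\mathbb C$, $\F(A)$ is connected. It has the same integral cohomology groups as the product of spheres $\prod_{s=1}^rS^{2(t_s-s)+1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $A=\Pi$. Multiply the rows of $L$ outside $I_A$ and the columns of $U$ outside $J_A$ by a scalar that decreases from $1$ to $0$. The product $LU$ does not change. By Lemma~\ref{lem:dependent}, this is a deformation retraction of $\F(A)$ onto $\F_{I_A,J_A}\cong\Phi_{I_A,J_A}$.

We use the sets $\Phi^{(p)}$ for the pair $(I_A,J_A)$. Number the pivots in the order of their opening lines. Let $\St^{(p)}$ be the set of orthonormal families $(x_s)$ with $x_s\in V_{t_s}$, where $s$ runs over the pivots opened by the first $p$ lines. Define $\iota_p:\St^{(p)}\to\Phi^{(p)}$ by assigning $x_s$ to the column of pivot $s$ and $\bar x_s$ to its row, whenever these are among the first $p$ lines. This is well defined, because $t_s$ is at most both indices of the pivot and $\bar x_s\cdot x_{s'}=\delta_{ss'}$. We prove by induction on $p$ that $\iota_p$ is a homotopy equivalence. For $p=0$ both spaces are points.

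Case 1: the $p$-th line is closing. Then $\St^{(p)}=\St^{(p-1)}$. The map $\Phi^{(p)}\to\Phi^{(p-1)}$ is an affine bundle, hence a homotopy equivalence, and its composition with $\iota_p$ is $\iota_{p-1}$. So $\iota_p$ is a homotopy equivalence.

Case 2: the $p$-th line opens pivot $s$. Fix $x=(x_1,\dots,x_{s-1})\in\St^{(p-1)}$, and let $N_x$ be the orthogonal complement of these vectors in $V_{t_s}$. The fiber of $\St^{(p)}$ over $x$ is the unit sphere of $N_x$.

Let $N'_x$ be the span of those $x_{s'}$, $s'<s$, whose pivot was opened by a line of the same kind as the $p$-th line and is not yet closed. By the proof of Lemma~\ref{lem:tower}, the fiber of $\Phi^{(p)}$ over $\iota_{p-1}(x)$ is
\[
(N_x\oplus N'_x)\setminus N'_x ,
\]
up to complex conjugation if the line is a row. This set deformation retracts onto the unit sphere of $N_x$.

So $\iota_p$ is a map of fiber bundles that is a homotopy equivalence on the bases and on all fibers. By the long exact sequences of homotopy groups it is a weak equivalence. Both spaces are manifolds, so it is a homotopy equivalence by Whitehead's theorem. This completes the induction.

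For the consequences, note that $\St(A)$ is a tower of unit sphere bundles. The $s$-th vector bundle $N$ has rank $t_s-s+1$. It is stably trivial, because its sum with the trivial bundle spanned by $x_1,\dots,x_{s-1}$ is the constant bundle $V_{t_s}$.

1. If $t_s>s$, the fiber is connected and the number of components does not change. If $t_s=s$, then $N$ is a stably trivial real line bundle. It is therefore trivial, and the number of components doubles. Finally, since $t_s\ge s$ for all $s$, equation~\eqref{eq:times} shows that $d_k=0$ if and only if $k\le r$ and $t_k=k$.

2. The fibers are spheres of dimension $2(t_s-s)+1$, so they are connected. The Euler class of $N$ is its top Chern class, which vanishes by stable triviality. The Gysin sequence~\cite[\S12]{MS} thus breaks into short exact sequences. By induction all the groups are free, so these sequences split.
\end{proof}

For the matrix $A_1$ of Section~\ref{sec:main}, we have $(t_1,t_2)=(2,2)$, so over $\mathbb R$ the manifold $\St(A_1)$ is the orthogonal group $O(2)$. The two factorizations given in~\cite{Darve} therefore represent all the real connected components. Table~\ref{tab:examples} collects our examples.

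\begin{table}[htbp]
\centering
\begin{tabular}{llll}
\toprule
Matrix & Irreducible components & Their dimensions & Real connected components\\
\midrule
Strongly non-singular & $1$ & $n$ & $2^n$\\
$A_1$ & $1$ & $6$ & $2$\\
$A_2$ & $3$ & $6,5,5$ & $1$\\
Zero matrix & $\Cat_{n+1}$ & $n(n+1)/2$ & $1$\\
\bottomrule
\end{tabular}
\caption{The set $\F(A)$ for four real matrices. Irreducible components are taken over $\mathbb C$.}\label{tab:examples}
\end{table}

\section{Factorizations of the zero matrix}\label{sec:zero}

\begin{theorem}\label{thm:catalan}
Let $K$ be algebraically closed. The set $\F(0)$ has exactly $\Cat_{n+1}$ irreducible components, all of dimension $n(n+1)/2$. If $A\neq0$, then $\F(A)$ has fewer than $\Cat_{n+1}$ components, and each has dimension at most $n(n+1)/2$.
\end{theorem}

\begin{proof}
To subsets $I,J\subseteq[m]$ we associate a path with $2m+1$ steps $\pm1$, starting at height $0$. The first step is up. Then, for $k=1,\dots,m$, one step goes down if $k\in I$ and up otherwise, and the next step does the same for $J$. After $2k+1$ steps the height is $1+2(k-|I\cap[k]|-|J\cap[k]|)$. So the path stays nonnegative if and only if $|I\cap[k]|+|J\cap[k]|\le k$ for all $k$.

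For $A=0$ and $m=n$, this condition is admissibility. Saturation means $h=0$, that is, the path ends at height $1$. Appending a down step gives a bijection from saturated pairs to Dyck paths of length $2n+2$, of which there are $\Cat_{n+1}$. By~\eqref{eq:D}, each component has dimension $\binom{n+1}2$.

Now let $r\ge1$, and let $(I,J)$ be saturated. Renumber the rows outside $I_A$ as $1,\dots,z$, and do the same for the columns outside $J_A$. This turns $I'$ and $J'$ into subsets $\tilde I$ and $\tilde J$ of $[z]$. For $p\le z$, let $k$ be the larger of the original indices of the $p$-th such row and the $p$-th such column. Then
\[
|\tilde I\cap[p]|+|\tilde J\cap[p]|\le|I'\cap[k]|+|J'\cap[k]|\le d_k\le\min(k-r_k,\ k-c_k)=p .
\]
So the path of $(\tilde I,\tilde J)$ stays nonnegative. It ends at height $2h+1$. We have $h\le r$ by saturation, or trivially if $I=J=[n]$. Append $2h+1$ down steps, followed by $r-h$ pairs of an up step and a down step. This is an injection into the Dyck paths of length $2n+2$. Every path in its image goes down at step $2z+2$. Since $r\ge1$, some Dyck path goes up at that step, so the injection is not onto.

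Finally, let $Z$ be a component of $\F(A)$ of positive dimension. Its projective closure meets the hyperplane at infinity in a set of dimension $\dim Z-1$. That set satisfies $LU=0$, so it lies in the projectivization of $\F(0)$. Hence $\dim Z\le\dim\F(0)$.
\end{proof}

Theorem~\ref{thm:main} counts $\F(0)$ over $\mathbb F_q$ as a sum with exponentially many terms. Almost all of them cancel.

\begin{theorem}\label{thm:pentagonal}
The number of pairs of $n\times n$ matrices over $\mathbb F_q$ with $L$ lower triangular, $U$ upper triangular, and $LU=0$ is
\[
N_n(q)=\sum_{j\in\mathbb Z}\left[\binom{2n+2}{n+1-3j}-\binom{2n+2}{n-3j}\right]q^{\frac{n(n+1)}2-\frac{j(3j+1)}2}.
\]
\end{theorem}

\begin{proof}
Put $t=1/q$. An admissible pair is encoded by the heights $h_k=k-|I\cap[k]|-|J\cap[k]|\ge0$, with $h_0=0$, together with the sets containing each $k$. Suppose that $h_{k-1}=h$. By Theorem~\ref{thm:main}, the index $k$ contributes to the product as follows.
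\begin{itemize}
\item If $k$ is in neither set, then $h_k=h+1$ and the factor is $1$.
\item If $k$ is in exactly one set (two choices), then $h_k=h$ and the factor is $1-t^{h+1}$.
\item If $k$ is in both sets, then $h_k=h-1$ and the factor is $(1-t^{h+1})(1-t^h)$. This vanishes for $h=0$.
\end{itemize}
Define monic polynomials $P_h(x)$ by $P_{-1}=0$, $P_0=1$, and
\begin{equation}\label{eq:recurrence}
xP_h=P_{h+1}+2(1-t^{h+1})P_h+(1-t^{h+1})(1-t^h)P_{h-1}.
\end{equation}
By induction on $n$, the total weight of the pairs with $h_n=h$ is the coefficient of $P_h$ in the expansion of $x^n$. These pairs have $D(I,J)=\binom{n+1}2-\binom{h+1}2$. Therefore
\[
N_n(q)=q^{n(n+1)/2}\Lambda(x^n),
\]
where $\Lambda$ is the linear functional defined by $\Lambda(P_h)=t^{h(h+1)/2}$. Lemma~\ref{lem:moments} in the Appendix evaluates $\Lambda(x^n)$ and gives the result.
\end{proof}

The first values are
\[
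N_1=2q-1,\qquad N_2=5q^3-5q^2+q,\qquad N_3=14q^6-20q^5+7q^4 .
\]

Ekhad and Zeilberger~\cite{EZ}, proving a conjecture of Kirillov and Melnikov, showed that the number of $2m\times2m$ upper triangular matrices $X$ over $\mathbb F_q$ with $X^2=0$ is
\[
\sum_{j\in\mathbb Z}\left[\binom{2m}{m-3j}-\binom{2m}{m-3j-1}\right]q^{m^2-3j^2-j}.
\]
Taking $m=n+1$ gives an identity between counts over two different fields.

\begin{corollary}\label{cor:squarezero}
The number of square-zero upper triangular matrices of size $2n+2$ over $\mathbb F_q$ is $q^{n+1}$ times the number of LU factorizations of the $n\times n$ zero matrix over $\mathbb F_{q^2}$.
\end{corollary}

\section{Conclusion}

We have described all LU factorizations of an arbitrary square matrix. The irreducible components, the dimension, the number of points over a finite field, and the real and complex homotopy types can all be read from the rank profile matrix. The homotopy type depends only on the slack in the existence criterion.

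We have treated $\F(A)$ as an algebraic set, and we do not know whether the entries of $LU-A$ always generate a radical ideal. Our proof of Corollary~\ref{cor:squarezero} compares two formulas, and a bijective or geometric explanation remains to be found.

\appendix
\section{Appendix}

Fix $0<t<1$. We write $(a)_h=\prod_{i=0}^{h-1}(1-at^i)$, including the case $h=\infty$. The Gaussian binomial coefficient $\qb ha=(t)_h/((t)_a(t)_{h-a})$ is taken to be zero unless $0\le a\le h$. We use Euler's identities~\cite[\S1.3]{GR}:
\[
\sum_{h\ge0}\frac{y^h}{(t)_h}=\frac1{(y)_\infty},\qquad\sum_{h\ge0}\frac{t^{h(h-1)/2}y^h}{(t)_h}=(-y)_\infty .
\]
The next lemma is a classical finite form of the pentagonal number theorem, going back to Schur~\cite{Schur}. We include its short proof.

\begin{lemma}\label{lem:schur}
For every $h\ge0$,
\[
\sum_{j\in\mathbb Z}(-1)^jt^{j(3j+1)/2}\qb{h}{\lfloor(h-3j)/2\rfloor}=1 .
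\]
\end{lemma}

\begin{proof}
The case $h=0$ is clear. For $h\ge1$, apply $\qb ha=\qb{h-1}{a-1}+t^a\qb{h-1}{a}$ to the terms with $j\equiv h\pmod 2$. Apply $\qb ha=\qb{h-1}{a}+t^{h-a}\qb{h-1}{a-1}$ to the other terms. The first summands add up to the sum for $h-1$. For $j\equiv h\pmod2$, the second summands coming from $j$ and $j-1$ are
\[
\pm(-1)^j\,t^{(3j^2-2j+h)/2}\qb{h-1}{(h-3j)/2}
\]
with opposite signs, so they cancel.
\end{proof}

\begin{lemma}\label{lem:moments}
Let $P_h$ satisfy~\eqref{eq:recurrence}, and let $\Lambda(P_h)=t^{h(h+1)/2}$. Then
\[
\Lambda(x^n)=\sum_{j\in\mathbb Z}\left[\binom{2n+2}{n+1-3j}-\binom{2n+2}{n-3j}\right]t^{j(3j+1)/2}.
\]
\end{lemma}

\begin{proof}
Put $x=2+w+w^{-1}$. The $P_h$ are then Al-Salam--Chihara polynomials, and we compare them with the continuous $q$-Hermite polynomials in base $t$,
\[
H_h=\sum_a\qb ha w^{h-2a}.
\]
By Euler's first identity,
\[
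E(y):=\sum_hH_h\frac{y^h}{(t)_h}=\frac1{(wy)_\infty(y/w)_\infty}.
\]
So $(1-wy)(1-y/w)E(y)=E(ty)$. Comparing coefficients gives
\begin{equation}\label{eq:hermite}
xH_h=H_{h+1}+2H_h+(1-t^h)H_{h-1}.
\end{equation}
In particular, the $H_h$ form a basis of the polynomials in $x$.

Let $G(y)=\sum_hP_h\,y^h/(t)_h$. Multiplying~\eqref{eq:recurrence} by $y^{h+1}/(t)_h$ and summing gives
\[
(1-wy)(1-y/w)\,G(y)=(1+ty)^2\,G(ty).
\]
This equation has a unique power series solution with constant term $1$, so $G(y)=(-ty)_\infty^2E(y)$. Now apply $\Lambda$ to each coefficient. Euler's second identity gives $\Lambda(G)=(-ty)_\infty$. Hence $\Lambda(E)=1/(-ty)_\infty$, and the first identity gives
\[
\Lambda(H_h)=(-t)^h .
\]

For a polynomial $g$ in $x$, let $\Lambda_0(g)$ be the coefficient of $w^0$ in
\[
(1-w)\,g(2+w+w^{-1})\sum_{j\in\mathbb Z}t^{j(3j+1)/2}w^{3j}.
\]
The coefficient of $w^{-3j}$ in $(1-w)H_h$ is $(-1)^{h+j}\qb{h}{\lfloor(h-3j)/2\rfloor}$. By Lemma~\ref{lem:schur}, $\Lambda_0(H_h)=(-1)^h$. Then~\eqref{eq:hermite} gives
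\[
\Lambda_0(xH_h)=(-1)^h\bigl(-1+2-(1-t^h)\bigr)=(-t)^h=\Lambda(H_h).
\]
So $\Lambda(g)=\Lambda_0(xg)$ for every $g$. In particular, $\Lambda(x^n)=\Lambda_0(x^{n+1})$. Since $x^{n+1}=w^{-n-1}(1+w)^{2n+2}$, the binomial theorem gives the stated sum.
\end{proof}

\end{document}
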